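# How Good an Expander Can a Graph Route?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every undirected $n$-vertex graph with edge expansion $\alpha$ routes an expander of unit degree with congestion $O(\sqrt{\log n}/\alpha)$ (Arora, Rao and Vazirani), and the complete graph of unit degree with congestion $O(\log n/\alpha)$ (Leighton and Rao). We ask what lies between these two theorems. For every $0<\epsilon\le 1/2$, we show that an expander whose nontrivial eigenvalues are at most $\epsilon$ in absolute value can be routed with congestion
$$O\big(\sqrt{\log n\,\log(1/\epsilon)}\,/\alpha\big).$$
The bound is optimal up to a constant factor for $1/n\le\epsilon\le1/\log n$, even on graphs of bounded degree. For larger $\epsilon$ it is optimal up to a factor $O(\sqrt{\log\log n})$. In $K_h$-minor-free graphs the upper bound holds with $\log h$ in place of $\log n$.

*Key words:* expander flows, multicommodity flows, edge expansion, random walks, entropy

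## 1. Introduction

A multicommodity flow certifies that a graph has no sparse cut, provided that its demand graph has none. Leighton and Rao [1999] take the complete graph as the demand graph, and their certificate is within $O(\log n)$ of the edge expansion $\alpha$. Arora, Rao and Vazirani [2009], henceforth ARV, allow any expander and reduce the loss to $O(\sqrt{\log n})$.

These demand graphs are the two ends of a scale. Normalize all degrees to 1, and let $\epsilon$ bound the nontrivial eigenvalues in absolute value. The complete graph has $\epsilon=0$, and the expanders of ARV have constant $\epsilon$. The value of $\epsilon$ measures how well a routed pair of vertices imitates an independent pair. For example, when $\epsilon=2^{-b}$, the expander mixing lemma shows that no $b$-bit communication protocol can distinguish the two with advantage more than $2^{-b/2}$. We ask: *how much congestion does it take to route an expander of quality $\epsilon$?*

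The two theorems give a first answer. Powering an ARV flow costs $O(\sqrt{\log n}\,\log(1/\epsilon)/\alpha)$. This already equals the price of the complete graph at $\epsilon=e^{-\sqrt{\log n}}$, so one might suspect that such an expander is as hard to route as the complete graph.

It is much easier. We prove the upper bound $O(\sqrt{\log n\log(1/\epsilon)}/\alpha)$, which contains both theorems as special cases. We also construct graphs that match it whenever $1/n\le\epsilon\le1/\log n$. At $\epsilon=e^{-\sqrt{\log n}}$, the worst-case congestion is thus $\Theta(\log^{3/4}n/\alpha)$.

### 1.1. The Two Constructions

Powering is wasteful because it concatenates paths, although the endpoints of a concatenation are often joined by a much shorter path. Our upper bound exploits these shortcuts. Given the edge lengths of the dual linear program, we run a random walk that crosses each edge at a rate inversely proportional to its length. The nontrivial eigenvalues of this walk decay exponentially with time. Its displacement grows only like the square root of time, because moving far produces entropy, and only $\ln n$ of entropy is available in total. The argument uses neither random projections nor the chaining of ARV.

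The lower bound starts from a product of subdivided expanders. Its cuts are large because one can travel in a straight line in all coordinates at once. We then reduce the degree to a constant by a random replacement product. This preserves the cuts and destroys the straight lines.

### 1.2. Related Prior Work

*1.2.1. Flows and Semidefinite Programs.* To our knowledge, the dependence on $\epsilon$ has not been studied. Two lower bounds follow from existing work.

- On a bounded-degree expander, the Alon–Boppana argument forces congestion $\Omega(\log(1/\epsilon))$ for $\epsilon\ge 1/n$.
- Expander flows are dual solutions of the semidefinite relaxation of sparsest cut [ARV, Section 7.4]. So they inherit the integrality gap $\Omega(\sqrt{\log n}/(\log\log n)^3)$ announced by OpenAI [2026] for a sequence of $n$.

At $\epsilon=e^{-\sqrt{\log n}}$, these leave the loss anywhere between $\sqrt{\log n}$ and $\log n$.

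The expression $\sqrt{\log n\log k}$ is familiar from small-set expansion [Bansal et al. 2011] and small-set expander flows [Arora et al. 2013]. There $k$ governs the size of the sets, not the eigenvalue of the demand graph. For $K_h$-minor-free graphs, Kolmogorov and Spalding-Jamieson [2026] obtained an $O(\sqrt{\log h})$ pseudo-approximation for balanced separators, using the decompositions of Conroy and Filtser [2025]. What is new in our Theorem 3 is the dependence on $\epsilon$.

*1.2.2. Random Walks and Metric Spaces.* Bounding displacement by entropy goes back to Varopoulos [1985] and Carne [1985]. We use a Cauchy–Schwarz form of the argument, as in Erschler and Karlsson [2010]. Naor [2017] saves the square root of a logarithm in a related way: he runs a chain for many relaxation times and bounds its displacement by Markov type. Section 4 follows the route from padded decompositions to Markov type taken by Ding et al. [2013]. Using reciprocal lengths as conductances is standard in reweighted least squares; see Christiano et al. [2011].

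Our lower bound borrows persistent walks from the theory of lifted Markov chains [Chen et al. 1999]. It also uses the subadditivity argument of Kindler and O'Donnell [2012] and the replacement product [Reingold et al. 2002].

## 2. Definitions and Results

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and capacities $w_e>0$. Parallel edges are allowed. Write $w(S,S')$ for the capacity between disjoint sets $S$ and $S'$. The edge expansion is
$$\alpha=\alpha(G)=\min_{0<|S|\le n/2}\frac{w(S,V\setminus S)}{|S|}.$$
Given edge lengths $\ell_e\geq 0$, let $d_\ell$ be the shortest-path distance. Let $J$ be the matrix with all entries $1/n$.

*Definition 1 ($\epsilon$-expander flow).* An *$\epsilon$-expander* is a symmetric nonnegative $V\times V$ matrix $P$ with row sums 1 and $\|P-J\|\le\epsilon$ in operator norm. An *$\epsilon$-expander flow* routes $P_{xy}$ units between each unordered pair $\{x,y\}$, for some such $P$. Its *congestion* is the largest ratio of the load of an edge to its capacity. We denote the least possible congestion by $C_G(\epsilon)$.

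We write $(X,Y)\sim P$ when $\Pr[X=x,Y=y]=P_{xy}/n$. The quantity $C_G(\epsilon)$ is the value of a semidefinite program of polynomial size, and it is nonincreasing in $\epsilon$.

An $\epsilon$-expander sends at least $(1-\epsilon)|S|/2$ units out of any set $S$ with $|S|\le n/2$. Hence $C_G(\epsilon)\ge(1-\epsilon)/(2\alpha)$, and the quantity of interest is the product $\alpha\, C_G(\epsilon)$. Routing $P^j$ by concatenating $j$ paths gives
$$C_G(\epsilon^j)\le j\,C_G(\epsilon). \tag{1}$$

### 2.1. Main Theorems about Expander Flows

**Theorem 1 (Main).** *For every $G$ and every $0<\epsilon<1$,*
$$\alpha(G)\,C_G(\epsilon)\le 1+34\sqrt{\ln n\,\ln(1/\epsilon)}.$$

*Remark 1.* The case $\epsilon=1/2$ gives Theorem 24 of ARV. When $\epsilon=1/(2n)$, every entry of $P$ is at least $1/(2n)$, and we recover the Leighton–Rao theorem.

**Theorem 2.** *There are constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $1/n\le\epsilon\le1/2$, some graph $G$ with at most $n$ vertices, unit capacities, and degree bounded by an absolute constant satisfies*
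$$\alpha(G)\,C_G(\epsilon)\ \ge\ c\,\ln(1/\epsilon)\sqrt{\frac{\ln n}{\ln(1/\epsilon)+\ln\ln n}}.$$
*In particular, the right side is $\Omega(\sqrt{\log n\log(1/\epsilon)})$ when $\epsilon\le1/\ln n$.*

**Theorem 3.** *If $G$ has no $K_h$ minor and $0<\epsilon\le1/2$, then $\alpha(G)\,C_G(\epsilon)=O(\sqrt{\log h\,\log(1/\epsilon)})$.*

Graphs with fewer than $h$ vertices have no $K_h$ minor. Thus Theorem 2 shows that Theorem 3 is optimal for large $h$ and $1/h\le\epsilon\le1/\ln h$.

*2.1.1. Corollary to the Main Theorem: Faint Correlations.* The rounding of ARV starts from vectors that are nearly parallel when their vertices are close. Theorem 1 shows that a very small positive correlation is enough to force a sparse cut.

*Definition 2.* Given lengths $\ell$, an *$(R,\epsilon)$-representation* assigns a unit vector $v_x$ to each vertex so that:

1. $\langle v_x,v_y\rangle\ge0$ for all $x,y$;
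2. $\langle v_x,v_y\rangle\ge8\epsilon$ whenever $d_\ell(x,y)\le R$;
3. $n^{-2}\sum_{x,y}\langle v_x,v_y\rangle\le\epsilon$.

**Lemma 4.** *If an $(R,\epsilon)$-representation exists and $W=\sum_e w_e\ell_e$, then $C_G(\epsilon)\ge 3nR/(8W)$.*

*Proof.* Let $P$ be an $\epsilon$-expander, let $(X,Y)\sim P$, and let $\bar v$ be the average of the vectors. Condition 3 says that $|\bar v|^2\le\epsilon$. Therefore
$$\mathbb E\langle v_X,v_Y\rangle\le|\bar v|^2+\epsilon\,\mathbb E|v_X-\bar v|^2\le2\epsilon.$$
By conditions 1 and 2, $\Pr[d_\ell(X,Y)\le R]\le1/4$. The total demand is $n/2$, so the total length of any routing is at least $(n/2)(3R/4)$. This total length is at most $W$ times the congestion. ∎

Combining the lemma with Theorem 1 gives the following.

**Corollary 5.** *If an $(R,\epsilon)$-representation exists, then $G$ has a cut of expansion $O\big(\sqrt{\log n\log(1/\epsilon)}\cdot W/(nR)\big)$.*

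The graphs that prove Theorem 2 come with such representations (Proposition 9).

## 3. Congestion $O(\sqrt{\log n\log(1/\epsilon)}/\alpha)$

### 3.1. Broad Outline of Proof

Let $\Lambda$ be the set of lengths $\ell\ge0$ with $\sum_ew_e\ell_e=n$. By linear programming duality [Shahrokhi and Matula 1990], the least congestion of a fixed $P$ is
$$\max_{\ell\in\Lambda}\ \tfrac12\,\mathbb E_{(X,Y)\sim P}\,d_\ell(X,Y).$$
The expectation is continuous, linear in $P$ and concave in $\ell$. Both $\Lambda$ and the set of $\epsilon$-expanders are compact and convex. So the minimax theorem gives
$$C_G(\epsilon)=\max_{\ell\in\Lambda}\ \min_P\ \tfrac12\,\mathbb E_{(X,Y)\sim P}\,d_\ell(X,Y). \tag{2}$$

By continuity it suffices to treat strictly positive lengths. Fix such an $\ell\in\Lambda$ and write $d=d_\ell$. We must find an $\epsilon$-expander whose pairs are close on average.

We first discard at most a quarter of the vertices, so that the walk with rates $w_e/\ell_e$ has spectral gap $\Omega(\alpha^2)$ on the rest. This walk becomes an $\epsilon$-expander at time $t=O(\log(1/\epsilon)/\alpha^2)$. We show that by then it has moved only $O(\sqrt{t\log n})$. Finally we reattach the discarded vertices at a cost of $O(1/\alpha)$.

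### 3.2. A Core with a Spectral Gap

Give each vertex the weight
$$\mu(x)=1+\sum_{e\ni x}w_e\ell_e,$$
so that $\mu(V)=3n$. The next lemma is a standard pruning argument, applied to these weights.

**Lemma 6.** *There is a set $U$ with $|U|\ge3n/4$ such that $w(S,U\setminus S)>\alpha\mu(S)/36$ for all $S\subseteq U$ with $0<|S|\le|U|/2$.*

*Proof.* Choose a largest set $A$ satisfying
$$|A|\le3n/4\qquad\text{and}\qquad w(A,V\setminus A)\le\alpha\mu(A)/36.$$
The empty set qualifies. Since $n-|A|\ge|A|/3$, we have $\alpha|A|/3\le w(A,V\setminus A)\le\alpha n/12$. Hence $|A|\le n/4$.

Put $U=V\setminus A$, and suppose that some $S$ violates the conclusion. Then $|A\cup S|\le5n/8$. The boundary of $A\cup S$ has capacity at most $w(A,V\setminus A)+w(S,U\setminus S)\le\alpha\mu(A\cup S)/36$. This contradicts the choice of $A$. ∎

In particular, $G[U]$ is connected. Let $L$ be its Laplacian with conductances $w_e/\ell_e$:
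$$f^\top Lf=\sum_{e=yz}\frac{w_e}{\ell_e}\,(f(y)-f(z))^2.$$
Here and in Lemmas 7 and 8, sums over edges range over $G[U]$.

**Lemma 7.** *The second smallest eigenvalue of $L$ is at least $\lambda:=\alpha^2/(2\cdot36^2)$.*

*Proof.* Let $g\ge0$ be supported on at most half of $U$. Apply Lemma 6 to the level sets of $g^2$, and then use Cauchy–Schwarz:
$$\begin{aligned}\frac{\alpha}{36}\sum_x\mu(x)g(x)^2&\le\sum_{e=yz}w_e\,|g(y)^2-g(z)^2|\\&\le(g^\top Lg)^{1/2}\Big(\sum_{e=yz}w_e\ell_e\,(g(y)+g(z))^2\Big)^{1/2}.\end{aligned}$$
The last sum is at most $2\sum_x\mu(x)g(x)^2$. Since $\mu\ge1$, we obtain $g^\top Lg\ge\lambda\|g\|^2$.

Now let $f$ have mean zero and median $m$. Apply the bound to the positive and negative parts $g_\pm$ of $f-m$:
$$f^\top Lf\ge g_+^\top Lg_++g_-^\top Lg_-\ge\lambda\|f-m\|^2\ge\lambda\|f\|^2.\qquad∎$$

### 3.3. Displacement of the Walk

Let $H_\tau=e^{-\tau L}$. This matrix is symmetric and doubly stochastic, and its entries are positive for $\tau>0$.

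**Lemma 8.** *For every $t>0$, we have $\sum_{x,y\in U}H_t(x,y)\,d(x,y)\le n\sqrt{t\ln n}$.*

*Proof.* For an edge $e=yz$, put
$$a_e(x,\tau)=|H_\tau(x,y)-H_\tau(x,z)|,\qquad b_e(x,\tau)=H_\tau(x,y)+H_\tau(x,z).$$
We have $\frac{\mathrm d}{\mathrm d\tau}H_\tau=-H_\tau L$ and $|d(x,y)-d(x,z)|\le\ell_e$. Therefore
$$\frac{\mathrm d}{\mathrm d\tau}\sum_yH_\tau(x,y)\,d(x,y)\le\sum_ew_e\,a_e(x,\tau). \tag{3}$$

Let $\mathrm{Ent}_x(\tau)$ be the entropy of the distribution $H_\tau(x,\cdot)$. It starts at 0 and never exceeds $\ln n$. Using $(u-u')(\ln u-\ln u')\ge2(u-u')^2/(u+u')$, we get
$$\mathrm{Ent}_x'(\tau)=\sum_{e=yz}\frac{w_e}{\ell_e}\big(H_\tau(x,y)-H_\tau(x,z)\big)\ln\frac{H_\tau(x,y)}{H_\tau(x,z)}\ \ge\ 2\sum_e\frac{w_e}{\ell_e}\,\frac{a_e^2}{b_e}.$$

Sum (3) over $x$, integrate over $[0,t]$, and apply Cauchy–Schwarz:
$$\sum_{x,y}H_t(x,y)\,d(x,y)\le\Big(\sum_x\int_0^t\sum_e\frac{w_e}{\ell_e}\frac{a_e^2}{b_e}\,\mathrm d\tau\Big)^{1/2}\Big(\sum_x\int_0^t\sum_ew_e\ell_e\,b_e\,\mathrm d\tau\Big)^{1/2}.$$
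The first bracket is at most $\frac12n\ln n$, by the entropy bound. The second is at most $2tn$, because $\sum_xb_e(x,\tau)=2$. ∎

### 3.4. Proof of Theorem 1

We first couple a uniform vertex $X\in V$ with a uniform vertex $X'\in U$ so that
$$\mathbb E\,d(X,X')\le1/\alpha. \tag{4}$$
By Kantorovich duality, it suffices to bound the difference between the two averages of a 1-Lipschitz function $f$ on $V$. We may assume that $f$ has median zero. Applying the definition of $\alpha$ to its level sets gives
$$\sum_x|f(x)|\le\frac1\alpha\sum_{e=yz\in E}w_e|f(y)-f(z)|\le\frac n\alpha.$$
The two uniform distributions differ by at most $1/n$ at each vertex. So the averages differ by at most $1/\alpha$, which proves (4).

Set $t=\ln(1/\epsilon)/\lambda$. Sample $(X,X')$ from the coupling, and sample $Y'$ from $H_t(X',\cdot)$. Then sample $Y$ given $Y'$ by using the coupling in reverse. The law of $(X,Y)$ is symmetric with uniform marginals, so $(X,Y)\sim P$ for a symmetric doubly stochastic matrix $P$.

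Let $f$ have mean zero on $V$, and put $\tilde f(x')=\mathbb E[f(X)\mid X'=x']$. Then $\tilde f$ has mean zero on $U$. By Lemma 7,
$$|\mathbb E\,f(X)f(Y)|=|\mathbb E\,\tilde f(X')\tilde f(Y')|\le e^{-\lambda t}\,\mathbb E\,\tilde f(X')^2\le\epsilon\,\mathbb E\,f(X)^2.$$
Thus $P$ is an $\epsilon$-expander. By (4), Lemma 8 and $|U|\ge 3n/4$,
$$\mathbb E\,d(X,Y)\le\frac2\alpha+\frac43\sqrt{t\ln n}=\frac{2+48\sqrt2\,\sqrt{\ln n\ln(1/\epsilon)}}{\alpha}.$$
Since $24\sqrt2<34$, the theorem follows from (2). ∎

## 4. Graphs with an Excluded Minor

The factor $\ln n$ entered only through Lemma 8. To replace it, we use two published results.

**Padded decompositions** [Conroy and Filtser 2025, Theorem 2]. There is an absolute constant $\delta\in(0,1)$ with the following property. Given a $K_h$-minor-free graph with edge lengths and a number $\Delta>0$, there is a random partition of the vertices into parts of diameter at most $\Delta$ in the graph metric. For each $x$, the ball of radius $\delta\Delta$ about $x$ lies in one part with probability at least $e^{-q}$, where $2\le q=O(\log h)$.

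**Markov type of $L_q$** [Naor et al. 2006, Theorem 1.2]. Let $q\ge2$, let $(Z_j)$ be a finite stationary reversible Markov chain, and let $F$ map its states into $L_q$. Then
$$\mathbb E\|F(Z_j)-F(Z_0)\|^2\le16\,q\,j\;\mathbb E\|F(Z_1)-F(Z_0)\|^2.$$

*Proof of Theorem 3.* Keep the notation of Section 3, and let $d_U\ge d$ be the shortest-path metric of $G[U]$. Fix $\Delta>0$ and take a random partition of $U$ as above.

Let $F(x)$ have one coordinate for each partition and each of its parts $A$, with value $\min\{\delta\Delta,\,d_U(x,U\setminus A)\}$. Use the $L_q$ norm that sums over parts and averages over partitions. Within one partition, $F(x)$ and $F(y)$ differ in at most two coordinates. Hence $\|F(x)-F(y)\|\le2d_U(x,y)$. If $d_U(x,y)>\Delta$, then $x$ and $y$ always lie in different parts, and padding gives $\|F(x)-F(y)\|\ge\delta\Delta/e$.

Apply the Markov type inequality to $j$ steps of the chain $I-(t/j)L$, and let $j\to\infty$. For the pair $(X',Y')$ of Section 3.4, this yields
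$$\mathbb E\|F(X')-F(Y')\|^2\le16qt\cdot\frac2{|U|}\sum_e\frac{w_e}{\ell_e}(2\ell_e)^2=O(qt).$$
Consequently $\Pr[d(X',Y')>\Delta]=O(qt/\Delta^2)$ for every $\Delta$. Integrating over $\Delta$ gives $\mathbb E\,d(X',Y')=O(\sqrt{t\log h})$. We use this in place of Lemma 8 in Section 3.4. ∎

## 5. The Lower Bound

We use the standard existence of expanders of every size (see Hoory et al. [2006]). There is an absolute constant $D\ge4$ such that, for every $N\ge2$, some $D$-regular multigraph $\Gamma_N$ on $N$ vertices has all nontrivial adjacency eigenvalues at most $D/2$ in absolute value. Loops are allowed. Its edge expansion is at least $D/4\ge1$.

**Proposition 9.** *There are constants $C_0\ge1$ and $\eta>0$ with the following property. For all integers $k\ge1$ and $r\ge2$, there is a graph $G$ with unit capacities and degree at most $D+1$ such that:*

1. *$\ln|V|\le C_0\,k(r+\ln k)$;*
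2. *$\alpha(G)\ge1/(37k)$;*
3. *with unit lengths, $G$ has an $(R,\epsilon_r)$-representation, where $R=\eta k^{3/2}r$ and $\epsilon_r=1/(16D^{r+1})$.*

### 5.1. Broad Outline of Proof

Replace each arc of an expander by a tube of length $s$, and let $k$ particles walk independently on the result. We show that this product chain has conductance $\Omega(1/s)$, whatever the value of $k$.

In $j$ random steps, half of the particles move distance $r$ in the expander with probability only about $\exp(-kr^2s^2/j)$. A graph of bounded degree offers just $e^{O(j)}$ paths of length $j$ from each vertex. If its edges behave like random steps, no such path achieves this motion until $j$ is about $rs\sqrt k$. That is $r\sqrt k$ times the reciprocal of the conductance.

### 5.2. A Product Chain with Large Cuts

Let $\Gamma=\Gamma_N$ with $N=16D^{3r+2}$. View it as a directed graph with $D$ arcs entering and $D$ arcs leaving each vertex. For an integer $s\ge1$, let
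$$Z=\{\text{arcs of }\Gamma\}\times\{0,\dots,s-1\}.$$

Define a transition matrix $T$ on $Z$ as follows. If $i<s-1$, the state $(a\to b,\,i)$ moves to $(a\to b,\,i+1)$. The state $(a\to b,\,s-1)$ moves to $(b\to c,\,0)$ for a uniformly random arc leaving $b$. The matrix $T$ is doubly stochastic. Our chain is
$$Q=\tfrac12I+\tfrac14(T+T^\top).$$

**Lemma 10.** *Let $(\xi,\xi')$ be one step of $Q^{\otimes k}$ from a uniform state. If $\Sigma\subseteq Z^k$ has density $\sigma$, then*
$$\Pr[\xi\in\Sigma,\ \xi'\notin\Sigma]\ge\frac{\sigma(1-\sigma)}{18s}.$$

*Proof.* Put $m=3s-1$, and define a process $\zeta_0,\dots,\zeta_m$ on $Z$. Start at a uniform state. Once and for all, choose a direction, $T$ or $T^\top$, and a speed $\theta\in[0,1]$, both uniformly. At each step, move in the chosen direction with probability $\theta$, and otherwise stay.

Each $\zeta_j$ is uniform, and each pair $(\zeta_j,\zeta_{j+1})$ is distributed as one step of $Q$. The number of moves is uniform on $\{0,\dots,m\}$, since $\int_0^1\binom mj\theta^j(1-\theta)^{m-j}\,\mathrm d\theta=1/(m+1)$. So $(\zeta_0,\zeta_m)$ has transition matrix $(A+A^\top)/2$, where
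$$A=\frac{I+T^s+T^{2s}}{3}\cdot\frac1s\sum_{j<s}T^j.$$

The mean-zero functions on $Z$ split into two orthogonal $T$-invariant subspaces.

- The first consists of those that depend only on the level $i$. Here $\sum_{j<s}T^j=0$.
- The second consists of those that sum to zero on every level. On each level, $T^{2s}$ first averages a function over the arcs leaving each vertex. It then applies the normalized adjacency matrix of $\Gamma$ and evaluates the result at the head of the arc. Hence $T^{2s}$ has norm at most $1/2$ here.

It follows that all nontrivial eigenvalues of $(A+A^\top)/2$ are at most $5/6$ in absolute value. The same is true of its $k$th tensor power.

Run $k$ independent copies of the process. The joint process starts in $\Sigma$ and ends outside $\Sigma$ with probability at least $\sigma(1-\sigma)/6$. In that event one of its $m<3s$ steps leaves $\Sigma$. Each step is distributed as $(\xi,\xi')$, and the lemma follows. ∎

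For $z\in Z$, let $y(z)$ be the tail of its arc. Call $z,z'\in Z^k$ *far* if $d_\Gamma(y(z_i),y(z'_i))>r$ for more than half of the coordinates $i$.

**Lemma 11.** *From any state, $j\ge1$ steps of $Q^{\otimes k}$ lead to a far state with probability at most $(2|Z|)^k\exp\big(-ks^2r^2/(16j)\big)$.*

*Proof.* Let $d_Z$ be the distance in the transition graph of $Q$. For a vertex $a_0$ of $\Gamma$, consider the function
$$(a\to b,\,i)\ \mapsto\ (s-i)\,d_\Gamma(a_0,a)+i\,d_\Gamma(a_0,b).$$
It changes by at most 1 in each transition, and it is within $s$ of $s\,d_\Gamma(a_0,a)$. Taking $a_0=y(z)$ shows that
$$d_Z(z,z')\ge s\big(d_\Gamma(y(z),y(z'))-2\big)\qquad(z,z'\in Z).$$
For far states, more than $k/2$ coordinates therefore have distance at least $s(r-1)\ge sr/2$. The squared distances sum to at least $ks^2r^2/8$.

Carne's inequality [1985], for a symmetric transition matrix, states that $Q^j(z,z')\le2\exp(-d_Z(z,z')^2/(2j))$. Multiply this over the coordinates and sum over the at most $|Z|^k$ far states. ∎

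### 5.3. Reducing the Degree

Now set $s=k$ and $M=4k^2r\,(4D)^k$. The entries of $Q$ are multiples of $1/(4D)$, so those of $MQ^{\otimes k}$ are integers.

Give each $z\in Z^k$ a set of $M$ *ports*, of which $MQ^{\otimes k}(z,z')$ point to $z'$. For $z\ne z'$, fix a pairing between the ports of $z$ that point to $z'$ and the ports of $z'$ that point to $z$.

The graph $G$ has one copy of $\Gamma_M$, called a *cloud*, for each $z\in Z^k$. Loops are discarded. Place the ports of $z$ on the vertices of its cloud by a uniformly random bijection, independently for different clouds. Join the locations of paired ports by *cross edges*. The cross edges form a matching, so the degree is at most $D+1$.

The number of vertices is $n=M|Z|^k$, where $|Z|=NDk$. For a suitable absolute constant $C_0$,
$$\ln n+k\ln(2|Z|)\le C_0\,k(r+\ln k). \tag{5}$$
This proves part 1 of Proposition 9. The next lemma proves part 2.

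**Lemma 12.** *For every placement of the ports, $\alpha(G)\ge1/(37k)$.*

*Proof.* Let $|S|\le n/2$. Let $S'$ be the union of the clouds in which $S$ has a majority, and put $b=|S\triangle S'|$. Then $S$ cuts at least $b$ edges inside clouds.

By Lemma 10, the number of cross edges cut by $S'$ is at least
$$\frac{\min\{|S'|,\,n-|S'|\}}{36k}\ge\frac{|S|-b}{36k}.$$
Since cross edges form a matching, $S$ cuts all but at most $b$ of these. Altogether $S$ cuts at least $\max\{b,(|S|-b)/(36k)\}\ge|S|/(37k)$ edges. ∎

**Lemma 13.** *Let $\eta\le1$ be a sufficiently small absolute constant, and let $R=\eta k^{3/2}r$. For some placement of the ports, vertices in far clouds are always at distance more than $R$.*

*Proof.* A simple path is described by its first vertex and a word over $D+1$ letters. Each letter names either one of the $D$ edges inside the current cloud or the cross edge. There are at most $n(D+2)^R$ descriptions of length at most $R$.

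Fix a description and follow it, exposing the placement only when needed. At a cross letter, expose the port at the current vertex and the location of its partner. Abandon the description if the port points to its own cloud. Abandon it also if the port was exposed earlier, since the path would then repeat a cross edge.

Given the past, a newly exposed port is uniform among the unexposed ports of its cloud $z$. There are at least $M-2R\ge M/2$ of these. So it points to $z'$ with probability at most $2Q^{\otimes k}(z,z')$.

If the word has $j$ cross letters, the probability of following it to a far cloud is therefore at most $2^j$ times the bound in Lemma 11. For $j=0$ the probability is zero. Since $j\le R$, the probability that some simple path of length at most $R$ joins far clouds is at most
$$n\,(2D+4)^R\,(2|Z|)^k\exp\Big(-\frac{k^3r^2}{16R}\Big).$$
By (5) and the inequality $r+\ln k\le2r\sqrt k$, its logarithm is at most
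$$k^{3/2}r\Big(2C_0+\eta\ln(2D+4)-\frac1{16\eta}\Big).$$
This is negative when $\eta$ is small enough. ∎

### 5.4. Proof of Theorem 2

We first finish the proof of Proposition 9. Fix the placement from Lemma 13. For a vertex $a$ of $\Gamma$, let $u_a$ be the indicator vector of the ball of radius $r$ about $a$, scaled to unit length. The ball has at most $D^{r+1}$ points. Thus
$$\langle u_a,u_b\rangle\ge D^{-(r+1)}\ \text{ if } d_\Gamma(a,b)\le r,\qquad\langle u_a,u_b\rangle=0\ \text{ if }d_\Gamma(a,b)>2r.$$
To each vertex $x$ in the cloud of $z$, assign the unit vector
$$v_x=k^{-1/2}\big(u_{y(z_1)},\dots,u_{y(z_k)}\big).$$

All inner products are nonnegative. If $d_G(x,x')\le R$, then the clouds of $x$ and $x'$ are not far, so $\langle v_x,v_{x'}\rangle\ge\frac12D^{-(r+1)}=8\epsilon_r$. For a uniform vertex of $G$, each $y(z_i)$ is uniform in $\Gamma$. So the average inner product is at most $D^{2r+1}/N=\epsilon_r$. This proves part 3, and hence Proposition 9.

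The graph has at most $(D+1)|V|/2$ edges. Lemma 4 and Proposition 9 now give
$$\alpha(G)\,C_G(\epsilon_r)=\Omega(r\sqrt k). \tag{6}$$

Finally, let $n$ and $\epsilon$ be as in Theorem 2, and put $p=\ln(1/\epsilon)$, so that $\ln2\le p\le\ln n$. Choose
$$r=\max\Big\{2,\Big\lfloor\frac p{4C_0}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{\ln n}{C_0(r+\ln\ln n)}\Big\rfloor.$$
For large $n$ we have $1\le k\le\ln n$, and so $G$ has at most $n$ vertices. Since $r=\Theta(p)$, there is an absolute constant $j$ with $\epsilon^j\le\epsilon_r$. By (1) and (6),
$$\alpha(G)\,C_G(\epsilon)\ge\frac{\alpha(G)\,C_G(\epsilon_r)}j=\Omega\Big(p\sqrt{\frac{\ln n}{p+\ln\ln n}}\Big).\qquad∎$$

## 6. The Open Questions

Our argument concerns undirected graphs with edge capacities. It strengthens the expander flow theorem of ARV, but it does not recover their theorem on well-separated sets.

*Question 1.* Does Theorem 1 hold for vertex capacities, or for directed graphs?

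*Question 2.* For $\epsilon>1/\ln n$, our bounds differ by a factor of up to $O(\sqrt{\log\log n})$. The loss comes from recording the position of every particle inside its tube, which adds $k\ln k$ to the logarithm of the number of vertices. Can it be avoided throughout this range?

## 7. Conclusions

With congestion $K/\alpha$, for $K$ at least a sufficiently large constant, every $n$-vertex graph routes a demand graph whose nontrivial eigenvalues are at most $\exp(-\Omega(K^2/\log n))$. This bound becomes a constant at $K\approx\sqrt{\log n}$, which is the theorem of ARV. It reaches $1/n$ at $K\approx\log n$, which is the theorem of Leighton and Rao. From $K\approx\sqrt{\log n\log\log n}$ up to that point, no faster decay holds for all graphs.
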